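\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\de}{\,\mathrm{d}}
\newcommand{\norm}[1]{\lVert#1\rVert}

\title{A short proof of the well-posedness of out-connected\\
dynamical flow networks with Lipschitz feedback control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider dynamical flow networks in which a feedback controller bounds the
outflow of every cell, and the bound is attained when the cell is non-empty.
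Como and Nilsson proved that such a system has a unique solution from every
non-negative initial state, provided that the routing matrix is constant and
out-connected, the inflow is bounded and measurable, and the controller is
Lipschitz continuous. We give a short proof of their theorem that does not use
the reflection map. A single first-crossing estimate on the cumulative outflows
yields both uniqueness and the convergence of a sequence of ordinary
differential equation approximations to a solution.
\end{abstract}

\noindent\textbf{Key words.} dynamical flow networks, feedback control,
well-posedness, point queues

\section{Introduction}\label{sec:introduction}

Road networks with traffic signals and networks of queues are often modeled as
finitely many cells that pass mass to one another, at rates set by a controller
that observes the state of the system \cite{como2017,nilsson2022}. Such a
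controller may offer service to an empty cell, for instance because that cell
shares a green light with a congested one. The actual outflow can then be
smaller than the offered one. The dynamics is therefore a differential
inclusion, and the standard existence and uniqueness theorem for ordinary
differential equations (ODEs) does not apply to it.

Following work on open-loop control \cite{muralidharan2015}, Como and Nilsson
\cite[Theorem~3.1]{como2020} established existence and uniqueness for constant
out-connected routing, bounded measurable inflows, and Lipschitz continuous
feedback; the journal version is \cite{como2021}. The proof in \cite{como2020}
constructs the reflection map of Harrison and Reiman \cite{harrison1981} by a
contraction on a space of paths, and shows that this map is Lipschitz
continuous. It then proves that the network dynamics is equivalent to a
reflected equation, which includes recovering the non-negativity of the
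outflows. Finally, it solves that equation by a second contraction and
continuation. The reflection map can also be obtained in other ways
\cite{dupuis1991}, \cite[Chapter~14]{whitt2002}; see \cite{clarke2026} for a
recent treatment. These replace only the first part of the argument, and we know
of no earlier proof of the theorem that avoids the map.

In this paper, we prove the same theorem directly. We allow a cell to fall short
of its offered outflow whenever its volume is at most $\eps$. Trajectories with
this property are supplied by an ODE, and a first-crossing argument shows that
any two of them with the same initial state stay within $O(\eps)$ of each other
on bounded time intervals. Letting $\eps\to0$ gives existence and uniqueness at
once. No reflection map, equivalent formulation, or compactness theorem is
needed, and the outflows are non-negative by construction. Apart from the
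calculus of absolutely continuous functions, the only result we quote is the
Picard--Lindel\"of theorem.

The ingredients have precedents. The closest is the proof by Dupuis and Ishii
\cite{dupuis1991} of the Lipschitz continuity of reflection maps, where a
first-exit argument confines the difference of two constraining terms to a
convex set. Lemma~\ref{lemma:comparison} adapts this idea to the cumulative
outflows, with a box that grows in time so as to absorb the feedback. Relaxing
complementarity to a thin boundary layer appears in the perturbed Skorokhod
problems of \cite{williams1998,kang2007}, and regularized point queues are
studied in \cite{jin2015}. Deducing existence and uniqueness from one estimate
on approximate solutions is classical for ODEs
\cite[Chapter~1]{coddington1955}. Our contribution is to combine these ideas in
one estimate for the closed-loop network.

\subsection{Notation}
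The set of non-negative reals is $\R_+$, and $\R^\E$ is the space of real
vectors indexed by a finite set $\E$. The all-one vector is $\one$. For vectors,
inequalities, the absolute value $|a|$, and the positive part $[a]_+$ are taken
entry by entry, and $\norm{a}=\max_i|a_i|$. The abbreviation a.e.\ refers to
Lebesgue measure on the time axis.

\section{Model}\label{sec:model}

We recall the model of \cite{como2020}. The cells are the links of a directed
multigraph, and form a finite set $\E$. At time $t\ge0$, cell $i$ holds a volume
$x_i(t)$, receives an exogenous inflow $\lambda_i(t)\ge0$, and releases an
outflow $z_i(t)$. A constant fraction $R_{ij}\ge0$ of this outflow enters cell
$j$, and what is not routed to any cell leaves the network, so that
$R\one\le\one$. The multigraph plays no role below except through the
\emph{routing matrix} $R$. This matrix is \emph{out-connected} if for each
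$i\in\E$ there are $j\in\E$ and $k\ge0$ with $(R^k)_{ij}>0$ and $(R\one)_j<1$.

Let $\X=\R_+^\E$ be the state space and let $\zeta:\X\to\X$ be the controller.
The dynamics is
\begin{gather}
\dot x=\lambda-(I-R^T)z\,,\label{eq:balance}\\
x\ge0\,,\qquad 0\le z\le\zeta(x)\,,\label{eq:bounds}\\
x^T(\zeta(x)-z)=0\,.\label{eq:compl}
\end{gather}
Given \eqref{eq:bounds}, condition \eqref{eq:compl} says that $z_i=\zeta_i(x)$
whenever $x_i>0$.

A \emph{solution} is a pair of functions $x,z:\R_+\to\R^\E$, with $x$ locally
absolutely continuous and $z$ measurable, that satisfies
\eqref{eq:balance}--\eqref{eq:compl} a.e. Outflows that agree a.e.\ are
identified. Requiring \eqref{eq:bounds} and \eqref{eq:compl} at every time would
make no difference, since $x$ is continuous and one can set $z=\zeta(x)$ on the
exceptional null set.

\begin{example}
Let two cells with $R=0$ share a service phase under the generalized
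proportional allocation controller of \cite{nilsson2022}, so that
$\zeta_1(x)=\zeta_2(x)=(x_1+x_2)/(x_1+x_2+1)$. For $\lambda=(1/4,1/2)$, the
constant pair $x=(0,1)$, $z=\lambda$ is a solution, with $z_1<\zeta_1(x)=1/2$.
Imposing $z=\zeta(x)$ from the same initial state would immediately make $x_1$
negative.
\end{example}

\section{Existence and Uniqueness}\label{sec:existence}

This section is devoted to the proof of the following result.

\begin{theorem}[Como and Nilsson \cite{como2020}]\label{th:main}
Suppose that the routing matrix $R$ is out-connected, that
$\lambda:\R_+\to\R_+^\E$ is bounded and measurable, and that $\zeta:\X\to\X$ is
Lipschitz continuous. Then \eqref{eq:balance}--\eqref{eq:compl} has exactly one
solution for each initial state $x(0)\in\X$.
\end{theorem}

From now on these hypotheses are in force, and all trajectories start from the
same state $x(0)$. Out-connectedness is used only to choose a vector of weights.
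It implies that every entry of $\one-R^m\one=\sum_{k=0}^{m-1}R^k(\one-R\one)$ is
positive for large $m$. All row sums of $R^m$ are then less than one, so
$\sum_kR^k$ converges, and $v=\sum_{k\ge0}(R^T)^k\one$ satisfies
\begin{equation}\label{eq:v}
v\ge\one\,,\qquad v-R^Tv=\one\,.
\end{equation}
Let $L$ be a Lipschitz constant of $\zeta$ for the norm $\norm{\cdot}$, and put
$K=2L\norm{v}$.

For $\eps>0$, an \emph{$\eps$-solution} is defined in the same way as a
solution, with \eqref{eq:compl} weakened to
\begin{equation}\label{eq:relaxed}
z_i=\zeta_i(x)\quad\text{whenever}\quad x_i>\eps\,,\qquad i\in\E\,.
\end{equation}
We shall work with the cumulative outflow $Z(t)=\int_0^tz(s)\de s$, in terms of
which \eqref{eq:balance} reads
\begin{equation}\label{eq:integrated}
x=q-(I-R^T)Z\,,\qquad\text{where}\quad q(t)=x(0)+\int_0^t\lambda(s)\de s\,.
\end{equation}

The first step is to produce $\eps$-solutions, which we do by throttling the
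outflow of nearly empty cells. We use the Picard--Lindel\"of theorem in its
global form \cite[Chapter~2]{teschl2012}: if $F:\R_+\times\R^\E\to\R^\E$ is
continuous and, uniformly for $t$ in bounded sets, $F(t,\cdot)$ is locally
Lipschitz and grows at most linearly, then $\dot Z=F(t,Z)$, $Z(0)=0$, has a
$C^1$ solution on $\R_+$.

\begin{lemma}\label{lemma:approx}
For every $\eps>0$ there exists an $\eps$-solution.
\end{lemma}

\begin{proof}
Define $g:\R^\E\to\R_+^\E$ by
\[
g_i(\xi)=\zeta_i([\xi]_+)\,\min\{1,[\xi_i]_+/\eps\}\,.
\]
This map is locally Lipschitz and
$\norm{g(\xi)}\le\norm{\zeta(0)}+L\norm{\xi}$. As $q$ is continuous, the problem
\begin{equation}\label{eq:ode}
\dot Z=g\bigl(q(t)-(I-R^T)Z\bigr)\,,\qquad Z(0)=0\,,
\end{equation}
has a solution on $\R_+$. Put $z=\dot Z$ and define $x$ by
\eqref{eq:integrated}, so that \eqref{eq:balance} holds and $z=g(x)\ge0$. On any
interval where $x_i<0$ we have $z_i=0$, and hence
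$\dot x_i=\lambda_i+(R^Tz)_i\ge0$ a.e. Since $x_i(0)\ge0$, it follows that $x_i$
never becomes negative. Thus $z_i=\zeta_i(x)\min\{1,x_i/\eps\}$, and
\eqref{eq:bounds} and \eqref{eq:relaxed} hold.
\end{proof}

The second step shows that it matters little how the nearly empty cells behave.

\begin{lemma}\label{lemma:comparison}
The cumulative outflows of any two $\eps$-solutions $(x,z)$ and
$(\tilde x,\tilde z)$ satisfy
\[
|Z(t)-\tilde Z(t)|<2\eps e^{Kt}\,v\,,\qquad t\ge0\,.
\]
\end{lemma}

\begin{remark}
The proof has a physical reading. Consider the cell where one trajectory has the
largest lead in cumulative outflow, relative to the weights $v$. By
\eqref{eq:v}, extra arrivals from upstream cannot account for all of this lead,
so in the other trajectory some mass is still waiting in that cell. The lagging
trajectory is therefore discharging at its full rate, and the lead can grow only
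through the difference between the two controls.
\end{remark}

\begin{proof}[Proof of Lemma~\ref{lemma:comparison}]
Put $D=Z-\tilde Z$ and $b(t)=2\eps e^{Kt}$. By \eqref{eq:integrated},
\begin{equation}\label{eq:difference}
\tilde x-x=D-R^TD\,.
\end{equation}
Suppose that the claim fails. Since $D(0)=0$, there is a first time $t^*>0$ at
which $|D_i|=bv_i$ for some cell $i$, and $|D|\le bv$ on $[0,t^*]$. By symmetry
we may assume that $D_i(t^*)=b(t^*)v_i$. At time $t^*$, equations
\eqref{eq:difference} and \eqref{eq:v} give
\[
\tilde x_i\ \ge\ \tilde x_i-x_i\ =\ D_i-(R^TD)_i\ \ge\ b\,(v-R^Tv)_i\ =\ b\ >\ \eps\,.
\]
By continuity, $\tilde x_i>\eps$ on some interval $[s,t^*]$ with $0\le s<t^*$,
so $\tilde z_i=\zeta_i(\tilde x)$ a.e.\ there. On this interval
\eqref{eq:difference} also gives $|\tilde x-x|\le b\,(v+R^Tv)\le2bv$. Hence,
a.e.\ on $[s,t^*]$,
\[
\dot D_i\ =\ z_i-\tilde z_i\ \le\ \zeta_i(x)-\zeta_i(\tilde x)\ \le\
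2L\norm{v}\,b\ =\ \dot b\ \le\ \dot b\,v_i\,.
\]
So $D_i-bv_i$ is non-increasing on $[s,t^*]$. But it is negative at $s$ and zero
at $t^*$, a contradiction.
\end{proof}

It remains to let $\eps$ tend to zero.

\begin{proof}[Proof of Theorem~\ref{th:main}]
\emph{Uniqueness.} Two solutions are $\eps$-solutions for every $\eps>0$, so
$Z=\tilde Z$ by Lemma~\ref{lemma:comparison}. Hence $z=\tilde z$ a.e., and
$x=\tilde x$ by \eqref{eq:integrated}.

\emph{Existence.} By Lemma~\ref{lemma:approx}, choose a $(1/n)$-solution
$(x^n,z^n)$ for each $n\ge1$. For $m\ge n$, the pair $(x^m,z^m)$ is also a
$(1/n)$-solution. By Lemma~\ref{lemma:comparison}, the cumulative outflows $Z^n$
are therefore uniformly Cauchy on bounded intervals. Let $Z$ be their limit and
define $x$ by \eqref{eq:integrated}. Then $x^n\to x\ge0$ and
$\zeta(x^n)\to\zeta(x)$ uniformly on bounded intervals. Integrating
$0\le z^n\le\zeta(x^n)$ and passing to the limit, we get
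\begin{equation}\label{eq:limit}
0\ \le\ Z_i(t)-Z_i(s)\ \le\ \int_s^t\zeta_i(x(r))\de r\,,
\qquad 0\le s<t\,,\quad i\in\E\,.
\end{equation}
If $x_i>0$ on $[s,t]$, then $x_i^n>1/n$ on $[s,t]$ for all large $n$, so by
\eqref{eq:relaxed} the second inequality is an equality.

By \eqref{eq:limit}, $Z$ is locally Lipschitz. It is thus the integral of its
a.e.\ derivative $z$, and \eqref{eq:balance} holds. At a time $s$ where $Z$ is
differentiable, divide \eqref{eq:limit} by $t-s$ and let $t\downarrow s$. Since
$x$ is continuous, this gives $0\le z_i(s)\le\zeta_i(x(s))$, with equality on
the right if $x_i(s)>0$. So \eqref{eq:bounds} and \eqref{eq:compl} hold as well.
\end{proof}

\begin{remark}
Boundedness of $\lambda$ served only to define $q$, so local integrability is
enough. Moreover, the solution $x$ is itself an $\eps$-solution. By
Lemma~\ref{lemma:comparison} and \eqref{eq:difference}, the state $x^\eps$ of
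any $\eps$-solution, in particular the one computed from \eqref{eq:ode},
therefore satisfies $|x^\eps(t)-x(t)|\le4\eps e^{Kt}v$ for all $t\ge0$.
\end{remark}

\section{Conclusions}

For flow networks with constant out-connected routing and Lipschitz continuous
feedback, we have derived the existence and uniqueness theorem of Como and
Nilsson from one comparison of cumulative outflows. The same comparison bounds
the error made when the network is simulated by the ODE \eqref{eq:ode}. The
argument uses that the routing is constant in \eqref{eq:integrated}, and that
the controller is Lipschitz continuous in both lemmas. It does not address the
extensions to time-varying routing or discontinuous controllers proposed in
\cite{como2020}.

\end{document}
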